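# Exact minimax recovery from rank-one projections in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zhang showed that a $p_1\times p_2$ matrix of rank $r$ can be estimated by convex programming from $n\ge Cr(p_1+p_2)$ noisy rank-one projections. Their error bound is optimal up to a logarithmic factor and an unspecified constant. In this paper we construct a polynomial-time estimator whose error is optimal up to a factor $1+o(1)$. It requires $n\ge(1+\eta)r(p_1+p_2)$, for any fixed $\eta>0$, when $r\ge5$, and $n\ge2r(p_1+p_2)$ when $r\le4$. The estimator uses neither the rank nor the noise level, and no lower bound on the singular values is assumed. The rank may grow as a small power of the dimension. The optimal error is given by two scalar equations, and a matching lower bound is proved for all estimators. For arbitrary rank, a modified convex program removes the logarithmic factor.

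## 1. Introduction

Phase retrieval, quantum state tomography and recommender systems all call for estimating a low-rank matrix from few linear measurements. Dense measurement matrices are expensive to store, and Cai and Zhang [5] proposed instead the rank-one projection (ROP) model
$$y_i=(\beta^{(i)})^\top A\gamma^{(i)}+z_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $A\in\mathbb R^{p_1\times p_2}$ has rank at most $r$, the vectors $\beta^{(i)},\gamma^{(i)}$ are standard Gaussian, $z_i\sim N(0,\sigma^2)$, and all are independent. We abbreviate (1.1) as $y=\mathcal X(A)+z$ and put
$$p=p_1+p_2,\qquad d=rp .$$
The main result of [5], Theorem 2.3, states that for $n\ge Cd$ a constrained nuclear norm minimizer satisfies
$$\|\hat A-A\|_F^2\le W\sigma^2\min\Big(\frac{rp^2\log n}{n^2}+\frac dn,\ 1\Big) \tag{1.2}$$
with high probability. The accompanying lower bound on the risk is $\sigma^2d/(4n)$. This leaves a logarithmic gap at small rank, and it determines neither $C$ nor $W$.

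Recovery from rank-one measurements has been studied for symmetric designs [7, 11], heavy-tailed designs [9] and cheaper algorithms [2, 8, 15]. Rates without logarithms for rank-one targets appear in [10]. These guarantees hold up to constants or logarithmic factors. About $d$ measurements suffice for identification, and for a form of stability, if computation is ignored [14, 18].

Exact asymptotics are known in neighboring problems. For dense Gaussian measurements, they include a replica analysis [20], the near-optimal message passing algorithm of [19], and error formulas at fixed rank when $n\gg p$ [1]. Xu et al. [23] determine the Bayes risk under rotationally invariant priors whose rank is proportional to the dimension, and they cover symmetric rank-one designs. None of these results gives the minimax risk in (1.1), or an efficient estimator that attains it.

We construct such an estimator. Let $\xi_1,\xi_2$ be independent $\chi_r^2/r$ variables. For $n>d$, let $x_1,x_2>0$ solve
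$$\frac{rp_j}{n}=E\,\frac{x_j\xi_j}{1+x_1\xi_1+x_2\xi_2}\quad(j=1,2),\qquad\text{and set}\quad \rho=x_1+x_2 . \tag{1.3}$$
The estimator has squared error at most $(1+o(1))\sigma^2\rho$, and no estimator does better in the worst case. Thus $W$ is replaced by its optimal value, and for $r\ge5$ any $C>1$ is allowed. By comparison, the simulations in [5] at rank 5 needed nearly $2.5d$ measurements even without noise.

The procedure is a relative of generalized approximate message passing [17]. Its analysis uses the Gaussian conditioning technique of [3, 4], in the Gram–Schmidt form of [13]. Weak directions are found by a linearized iteration from a random start, as in [12, 16]. The new device is the way in which reuse of the data is corrected. We append artificial covariates with zero coefficients, as is done for variable selection in [22]. We then modify these covariates so that the design behaves like a fresh sample on the subspaces explored so far. The error of this correction does not compound over the iterations, and it scales with the current residual rather than with $\|A\|_F$.

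Section 2 defines the estimator and states the upper and lower bounds. Section 3 discusses their limitations, and Section 4 contains the proofs.

## 2. Matrix recovery under Gaussian noise

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The projector onto a subspace $E$ is $P_E$, and $P_E^\perp=I-P_E$. For a matrix $H$, $P_H$ projects onto its column space $\operatorname{col}H$. The polar factor of $G$ is $G(G^\top G)^{-1/2}$.

### 2.1. The risk function

By Lemma 4.1, the system (1.3) has a unique solution, and
$$\frac d{n-d}<\rho\le\frac d{n-d-2p}, \tag{2.1}$$
where the upper bound requires $n>d+2p$. For $n\ge(1+\eta)d$, it follows that $\rho=(1+o(1))d/(n-d)$ if $r\to\infty$ or $n/d\to\infty$. At small rank the difference is substantial. For $r=1$ and $n=2d$ we have $d/(n-d)=1$, whereas $\rho\approx1.64$ if $p_1=p_2$ and $\rho\approx2.67$ if $p_1/p_2\to0$.

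### 2.2. The estimator

The only input besides the data is an integer $m$. Put $p_0=\lceil p/m\rceil$ and $\bar p_j=p_j+2p_0$. Append $2p_0$ independent $N(0,1)$ coordinates to every $\beta^{(i)}$ and $\gamma^{(i)}$, and border $A$ with zeros. Let $B_1$ and $B_2$ have these longer vectors as rows.

On each side $j=1,2$, call the last $p_0$ coordinates *reference* coordinates and the others *working* coordinates. Let $J_j$ be $\sqrt{\bar p_j/p_0}$ times the restriction to the reference coordinates.

The procedure maintains matrices $H_j$ with $n$ rows and orthonormal columns, initially empty. They determine
$$E_j=\operatorname{col}(B_j^\top H_j),\qquad P_j=P_{E_j}.$$
To *extend side $j$ by* a matrix $f$ is to append the columns of $f$ to $H_j$ by Gram–Schmidt, skipping zero residuals. Let $\hat O_j$ be the Gram–Schmidt orthonormalization of $J_jB_j^\top H_j$. The *corrected design* is
$$\hat B_j=B_j-\sqrt{\bar p_j}\,H_j\hat O_j^\top J_j , \tag{2.2}$$
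with rows $\hat\beta^{(i)}$ for $j=1$ and $\hat\gamma^{(i)}$ for $j=2$. Only reference columns are changed, so (1.1) also holds with these rows.

One round consists of four steps.

1. **Fit.** Let $\hat M$ minimize $\sum_i(y_i-\hat\beta^{(i)\top}M\hat\gamma^{(i)})^2$ subject to $M=P_1MP_2$. Let $\hat R_i$ be the residuals, and let $\hat\tau^2=n^{-1}\sum_i\hat R_i^2$.

2. **Weigh.** Consider the quadratic form $|x|^2-|J_jx|^2$ on $E_j$. Let $F_j$ consist of orthonormal eigenvectors for its eigenvalues that are at least $m^{-17}$, keeping at most the $m$ largest. Put $g_{1i}=F_2^\top\hat\gamma^{(i)}$ and $g_{2i}=F_1^\top\hat\beta^{(i)}$, and define
$$\hat\Sigma_j=\frac1{2n}\sum_i\hat R_i^2(g_{ji}g_{ji}^\top-I),$$
$$\hat V(g_1,g_2)=\hat\tau^2+\sum_j\langle\hat\Sigma_j,g_jg_j^\top-I\rangle+\frac{\hat\tau^2}{m^2}(1+|g_1|^2+|g_2|^2).$$
Set $\phi_i=\psi(\hat R_i/\hat\tau)\,\hat\tau^2/\hat V(g_{1i},g_{2i})$, where $\psi$ clips to $[-m^2,m^2]$.

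3. **Refine.** For $j=1,2$, extend side $j$ by the matrix with rows $\phi_ig_{ji}^\top$.

4. **Explore.** Draw a standard Gaussian $n\times m^{18}$ matrix $f^0$. For $l=0,\dots,2m^2$, take $j=1$ if $l$ is even and $j=2$ otherwise. Let $X^l$ be the polar factor of $P_j^\perp B_j^\top f^l$. Extend side $j$ by $f^l$, and then set $f^{l+1}=\operatorname{diag}(\phi)P_{H_j}^\perp B_jX^l$.

After $m^{50}$ rounds, fit once more and let $\hat A$ be the upper left $p_1\times p_2$ block of $\hat M$. Eigenvectors are chosen by a fixed rule in the Gram–Schmidt basis of $B_j^\top H_j$. If an operation is undefined, stop and return $0$.

In exact arithmetic the cost is $np\,m^{O(1)}$ operations, together with $m^{O(1)}$ eigendecompositions of size $m^{O(1)}$.

### 2.3. Upper and lower bounds

Fix $\eta>0$, and let $c_0>0$ be a sufficiently small absolute constant. We consider any sequence of problems with $p\to\infty$ and
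$$1\le r\le\min(p_1,p_2),\qquad n\ge(1+\eta)d,\qquad \max(r,\log n)\le m\le p^{c_0}. \tag{2.3}$$
The ratio $p_1/p_2$ is unrestricted. The parameter space is
$$\mathcal A=\{A:\operatorname{rank}A\le r,\ \|A\|_F\le\sigma e^m\}.$$

**Theorem 2.1 (Upper bound).** *Assume (2.3), and assume $n\ge2d$ whenever $r\le4$. Uniformly over $A\in\mathcal A$, for large $p$,*
$$\|\hat A-A\|_F^2\le(1+o(1))\,\sigma^2\rho$$
*with probability at least $1-e^{-4m}$.*

**Theorem 2.2 (Lower bound).** *Assume (2.3). For every fixed $\varepsilon>0$,*
$$\inf_{\tilde A}\sup_{A\in\mathcal A}P\big(\|\tilde A-A\|_F^2\ge(1-\varepsilon)\sigma^2\rho\big)\to1 .$$

Projecting $\hat A$ onto the Frobenius ball of radius $\sigma e^m$ makes the exceptional event contribute at most $4\sigma^2/n^2$ to the risk. Hence, under the conditions of Theorem 2.1,
$$\inf_{\tilde A}\sup_{A\in\mathcal A}E\|\tilde A-A\|_F^2=(1+o(1))\,\sigma^2\rho .$$

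**Remark 2.1.** The choice $m=\lfloor p^{c_0}\rfloor$ needs no knowledge of $r$, $\sigma$ or $\eta$. If $r$ is polylogarithmic in $p$, and $n$ and $\|A\|_F/\sigma$ are polynomial, then $m$ can be polylogarithmic. The running time is then linear, up to logarithms, in the size $np$ of the design.

### 2.4. Recovery at arbitrary rank

If the sharp constant is not required, the restrictions on $r$ and $\|A\|_F$ can be dropped. The program in [5] intersects two constraint sets. We use a sum of two sets instead:
$$\mathcal Z=\{z'+z'':\ \|\mathcal X^*(z')\|\le12\sigma\sqrt{np},\ |z''|\le4\sigma\sqrt p\},$$
where $\mathcal X^*$ is the adjoint of $\mathcal X$.

**Proposition 2.1.** *There are absolute constants $C,W,c>0$ such that, if $n\ge Cd$, the following holds with probability at least $1-3e^{-cp}$. For all $A$ of rank at most $r$, every minimizer $\check A$ of $\|M\|_*$ subject to $y-\mathcal X(M)\in\mathcal Z$ satisfies $\|\check A-A\|_F^2\le W\sigma^2d/n$.*

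## 3. Discussions

In the range covered by Theorem 2.1, computational efficiency costs nothing in worst-case accuracy, even in the leading constant. The proof of Theorem 2.2 shows that the worst case occurs at very large singular values, where the model is locally linear.

For $r\le4$ and $d<n<2d$, the lower bound holds but we have not matched it. The restriction enters only through Lemma 4.1(ii). Ranks above $p^{c_0}$ are covered only by Proposition 2.1.

Theorem 2.1 concerns each fixed $A$, whereas (1.2) and Proposition 2.1 hold for all $A$ on one event. The powers of $m$ were chosen to simplify the proof, and we make no claim about performance at moderate dimensions. Non-Gaussian and symmetric designs would need further arguments.

## 4. Proofs

By scaling, take $\sigma=1$. The constants $c,C>0$ depend at most on $\eta$.

We write "poly" for a quantity bounded, for large $p$, by an absolute power of $m$. A quantity is *negligible* if it is at most $\mathrm{poly}/\sqrt p$. The constant $c_0$ is chosen so that all negligible quantities below are at most $m^{-100}$. An event is *typical* if it fails with probability at most $e^{-cm^2}$. An intersection of poly many typical events is typical. Each $H_j$ has at most $k=m^{71}$ columns.

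Write $A=U_1SU_2^\top$, where $U_j$ has $r$ orthonormal columns supported on the original coordinates. Put
$$Q_j=U_j^\top P_jU_j,\qquad \bar E_j=E_j+\operatorname{col}U_j .$$

### 4.1. Technical tools

Let $\zeta=x_1\xi_1+x_2\xi_2$ and $\omega=1/(1+\zeta)$. Define
$$\mu_j=E\omega\xi_j,\qquad\nu_j=E\omega^2\xi_j,\qquad\nu_{ij}=E\omega^2\xi_i\xi_j .$$
Then $rp_j/n=x_j\mu_j$ and $\mu_j=\nu_j+\nu_{1j}x_1+\nu_{2j}x_2$.

**Lemma 4.1.** *Let $n\ge(1+\eta)d$.*

*(i) The system (1.3) has a unique positive solution, and (2.1) holds. Moreover $\rho\le C$ and $\mu_j,\nu_j\ge c$.*

*(ii) We have $\nu_{1j}+\nu_{2j}\le4\nu_j$. If $r\ge5$ or $n\ge2d$, then $\nu_j^2\le4\nu_{1j}\nu_{2j}$.*

*(iii) Suppose $r\ge5$ or $n\ge2d$. Let $W_j,D_j,\kappa,e\ge0$ satisfy $\kappa\le\sqrt{D_1D_2}+e$ and*
$$W_j+D_j\le\frac{x_j}{\mu_j}\{\nu_j(1+\kappa)+\nu_{1j}W_1+\nu_{2j}W_2\}+e,\qquad j=1,2 .$$
*Then $W_1+W_2+\kappa\le\rho+Ce$.*

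*Proof.* (i) The function $E\log(1+e^{t_1}\xi_1+e^{t_2}\xi_2)-\sum_jt_jrp_j/n$ is strictly convex, and it is coercive because $d<n$. Its stationarity equations are (1.3) with $x_j=e^{t_j}$.

Summing (1.3) gives $d/n=E[\zeta/(1+\zeta)]$. This is less than $\rho/(1+\rho)$ by Jensen's inequality. It is at least $\rho^2/(\rho+E\zeta^2)$ by Cauchy–Schwarz, and $E\zeta^2\le(1+2/r)\rho^2$. This proves (2.1).

Since $\zeta/\rho$ is a convex combination of $\chi_1^2$ variables,
$$1-d/n=E\omega\le E(1+\rho\chi_1^2)^{-1}. \tag{4.1}$$
Hence $\rho\le C$. Cauchy–Schwarz gives $\mu_j\ge1/(1+3\rho)$ and $\nu_j\ge\mu_j^2$.

(ii) By symmetry take $j=1$. Let $a_i(t)=(1+2tx_i/r)^{-1}$ and
$$f(t)=E\xi_1e^{-t(1+\zeta)}=e^{-t}a_1^{r/2+1}a_2^{r/2}.$$
Let $u,v,\bar t$ be the means of $a_1,a_2,t$ under the density proportional to $tf(t)$ on $(0,\infty)$. From $\omega^2=\int_0^\infty te^{-t(1+\zeta)}dt$ we obtain
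$$\nu_{11}=(1+2/r)u\,\nu_1,\qquad \nu_{21}=v\,\nu_1 .$$
This gives the first claim and reduces the second to $uv\ge r/(4(r+2))$. The identity $\int_0^\infty(t^2f)'=0$ reads
$$2\bar t+(r+2)(1-u)+r(1-v)=4 . \tag{4.2}$$
For $r\ge5$ it follows that $uv\ge u+v-1\ge1-4/r\ge r/(4(r+2))$.

If $n\ge2d$, then $\rho<3$ by (4.1), since $E(1+3\chi_1^2)^{-1}=0.48\ldots<1/2$. Jensen's inequality and (4.2) give
$$\frac1u+\frac1v-2\le\frac{2\bar t\rho}r\le\frac3r\{2-2r+(r+2)u+rv\}. \tag{4.3}$$
Suppose $w=uv<r/(4(r+2))$. Then (4.3) implies $(1+2/r)u+(1+8/r)v<6/r-4$, which is impossible for $r\ge2$. For $r=1$, (4.3) says $u(1/w-9)+v(1/w-3)\le2$. But $w<1/12$, so the left side is at least $2\sqrt{(1-9w)(1-3w)/w}\ge3$.

(iii) By (ii), $\nu_j\kappa\le\nu_{1j}D_1+\nu_{2j}D_2+\nu_je$. So $l_j=W_j+D_j-e$ satisfies
$$\mu_jl_j/x_j\le\nu_j(1+5e)+\nu_{1j}l_1+\nu_{2j}l_2 .$$
Let $\Lambda=\max_jl_j/x_j$. At a maximizing index, $\Lambda\mu_j\le\nu_j(1+5e)+\Lambda(\mu_j-\nu_j)$, so $\Lambda\le1+5e$. Finally, $W_1+W_2+\kappa\le l_1+l_2+3e$. ∎

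We use two standard facts about Gaussian matrices.

**(G1)** If $D$ is fixed and $Z$ is standard Gaussian with $k'$ columns, then typically
$$\big||DZv|-\|D\|_F\big|\le C\|D\|(\sqrt{k'}+m)\quad\text{for all unit }v.$$
Under (2.3), the singular values of $B_j$ typically lie in $[c\sqrt n,3\sqrt n]$.

**(G2)** Suppose a standard Gaussian matrix $B$ is revealed on a subspace $E$, and $B^\top$ on a subspace $H$, each new direction being chosen from what has been revealed. Given the past, $P_H^\perp BP_E^\perp$ has the law of $P_H^\perp B'P_E^\perp$ for an independent copy $B'$. This follows by induction from the independence of orthogonal Gaussian projections [3, 4].

The procedure uses $B_j$ only through $y$, $B_j^\top H_j$ and its action on $E_j$. Thus (G2) applies once $z$ and $B_jU_j$ have been revealed at the outset.

**Lemma 4.2 (Corrected design).** *There are independent standard Gaussian $n\times(r+k)$ matrices $Z_1,Z_2$, independent of $z$, with the following property. At every time, $\bar E_j$ has an orthonormal basis $[U_j,O_j]$ extending the earlier ones. Let $B_j^\circ$ map this basis to the leading columns of $Z_j$, and vanish on $\bar E_j^\perp$. Typically, at all times, $\|O_j^\top J_j^\top J_jO_j-I\|$ is negligible and*
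$$B_j=B_j^\circ+\sqrt{\bar p_j}\,H_jO_j^\top+O(\mathrm{poly}),\qquad \hat B_j=B_j^\circ+O(\mathrm{poly}) \tag{4.4}$$
*in operator norm on $\bar E_j$.*

*Proof.* Drop the index $j$. Let $h_l$ be the $l$th column of $H$, and let $H_l,\bar E_l$ denote the state after it is added. Write
$$P_{\bar E_{l-1}}^\perp B^\top h_l=n_lo_l,\qquad |o_l|=1,\quad n_l>0 .$$
By (G2), this is a standard Gaussian vector in $\bar E_{l-1}^\perp$. So typically $n_l=\sqrt{\bar p}+O(\mathrm{poly})$, and the $o_l$ are the initial vectors of a uniformly random $k$-frame in $(\operatorname{col}U)^\perp$. That space contains the reference coordinates. The claim about $JO$ follows by applying (G1) to a Gaussian matrix generating the frame.

For $s<l$ we have $B^\top h_s\in\bar E_{l-1}$. Hence $P_{H_l}Bo_l=n_lh_l$. With $\tilde z_l$ an independent standard Gaussian vector, (G2) shows that
$$P_{H_l}^\perp Bo_l+P_{H_l}\tilde z_l$$
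is $N(0,I_n)$ given the past of both sides. Take $BU$ and these vectors as the columns of $Z$, and complete $Z$ independently. Typically $|P_{H_l}\tilde z_l|\le\mathrm{poly}$, which proves the first part of (4.4).

Since $JU=0$, the matrix $JB^\top H$ equals $JO$ times an upper triangular matrix with positive diagonal. So $\hat O$ is also the orthonormalization of $JO$. Therefore $\hat O^\top JO$ is the Cholesky factor of $O^\top J^\top JO$, and it differs negligibly from $I$. Substituting in (2.2) proves the second part. ∎

Now fix a round, and let $P_j$ refer to its start. Put
$$\Delta=A-P_1AP_2,\qquad\tau^2=1+\|\Delta\|_F^2,\qquad s=\|\Delta\|_F+\sqrt{p/n}.$$
Note that $\tau\sqrt{p/n}\le s$, so $\mathrm{poly}/\sqrt n$ is a negligible multiple of $s/\tau$. By Lemma 4.2, the quadratic form in the weighing step differs negligibly from $|U_j^\top x|^2$. In particular, $F_j$ has at most $r$ columns.

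In expectations, $(\beta,\gamma,z_0)$ denotes a fresh standard Gaussian vector, and everything else is held fixed. Let $R=z_0+\beta^\top\Delta\gamma$, $g_1=F_2^\top\gamma$ and $g_2=F_1^\top\beta$. Since $F_1^\top\Delta F_2=0$,
$$V:=E[R^2\mid g_1,g_2]=\tau^2-\|\Delta F_2\|_F^2-\|\Delta^\top F_1\|_F^2+|\Delta F_2g_1|^2+|\Delta^\top F_1g_2|^2 . \tag{4.5}$$

**Lemma 4.3.** *Typically the following hold in every round, and (i) also holds for the final fit.*

*(i) $\|\hat M-P_1AP_2\|_F/s$ and $\hat\tau/\tau-1$ are negligible.*

*(ii) $\hat V-V$ lies between $\frac12$ and $2$ times $m^{-2}\tau^2(1+|g_1|^2+|g_2|^2)$. Also $\max_i|\phi_i|\le3m^4$.*

*(iii) Let $q$ be a product of two unit linear forms on $\bar E_1\times\bar E_2$, and let $\beta_i^\circ,\gamma_i^\circ$ be the rows of $B_1^\circ,B_2^\circ$, all taken at the end of the round. Then, uniformly in $q$, and also for $q=1$,*
$$\frac1n\sum_i\phi_i^a\,q(\beta_i^\circ,\gamma_i^\circ)=E\big[(\hat\tau R/\hat V)^a\,q(\beta,\gamma)\big]+O(\mathrm{poly}/\sqrt n),\qquad a=1,2 .$$

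*Proof.* Let $v_i$ be the $i$th row of $[Z_1,Z_2,z]$. Consider a fixed family of functions $G_\theta(v)$, indexed by a set of dimension and radius poly. Suppose their values and local Lipschitz constants in $(\theta,v)$ are at most $\mathrm{poly}\cdot(1+|v|)^C$. Truncate at $|v|\le\mathrm{poly}$, and apply Hoeffding's inequality on a $1/n$-net of the parameters. Since $\log n\le m$, the net has size $e^{\mathrm{poly}}$. Thus, typically,
$$\sup_\theta\Big|\frac1n\sum_iG_\theta(v_i)-EG_\theta\Big|\le\mathrm{poly}/\sqrt n .$$
By (4.4), using rows of $\hat B_j$ in place of rows of $B_j^\circ$ changes the average by the same order.

Work in the bases $[U_j,O_j]$, and treat $1/\tau$, $\Delta/\tau$ and $F_j$ as parameters. The Gram matrix of the fit is then $I+O(\mathrm{poly}/\sqrt n)$. Moreover $P_1E[R\beta\gamma^\top]P_2=0$. Hence
$$\|\hat M-P_1AP_2\|_F\le\tau\,\mathrm{poly}/\sqrt n,$$
and each $\hat R_i$ is within $\tau\,\mathrm{poly}/\sqrt n$ of $z_i+\hat\beta^{(i)\top}\Delta\hat\gamma^{(i)}$.

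Next, $ER^2=\tau^2$, and $\frac12E[R^2(g_jg_j^\top-I)]$ is the matrix of the quadratic form in $g_j$ in (4.5). These quantities are therefore estimated to within a negligible multiple of $\tau^2$. This proves (i) and (ii).

For (iii), add $\hat\tau/\tau$ and the coefficients of $\hat V/\tau^2$ to the parameters, restricted by (i) and (ii). Removing $\psi$ from the expectation costs $e^{-cm^2}$, because $R/\tau$ is subexponential. ∎

Cauchy–Schwarz and Hölder's inequality, together with $E\hat V^2\le C\tau^4$, give
$$E[1/\hat V]\ge c\tau^{-2},\qquad E[g_jg_j^\top/\hat V]\succeq c\tau^{-2}I,\qquad E[V/\hat V^2]\ge c\tau^{-2}.$$
Since $V\le\hat V$, part (iii) yields
$$c\le|\phi|^2/n\le(1+m^{-90})\,\hat\tau^2E[1/\hat V]. \tag{4.6}$$

**Lemma 4.4.** *With probability at least $1-2e^{-5m}$, we have $I-Q_j\succeq e^{-17m}I$ for $j=1,2$ at all times.*

*Proof.* It suffices to treat $j=1$ at the final time. The procedure is equivariant under rotations of the working coordinates. So the law of $Q_1$ is unchanged if $U_1$ is replaced, in the model and in the definition of $Q_1$, by any other frame in those coordinates.

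Let $\epsilon=e^{-8m}$, and let $G$ be an independent standard Gaussian matrix supported on the working coordinates. Let $U'$ be the polar factor of $U_1+\epsilon G$, and put $A'=U'SU_2^\top$. Typically $\|U'-U_1\|_F\le2\epsilon e^m$. The Kullback–Leibler divergence between the padded data under $A$ and under $A'$ is $n\|A'-A\|_F^2/2$. Their total variation distance is therefore at most $e^{-5.5m}$.

It remains to bound the smallest singular value of $P_1^\perp U'$ when the data are generated under $A$, independently of $G$. The working coordinates contain a subspace of dimension at least $p_0/2$ orthogonal to both $E_1$ and $U_1$. The projection of $G$ onto it typically has smallest singular value at least $1$. So that of $P_1^\perp U'$ is at least $\epsilon/2$. ∎

### 4.2. Proof of Theorem 2.1

We work on the events above and on the typical events named below. These are imposed in every round, so we may select a round afterwards.

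**Step 1: a round with little progress.** By Lemma 4.4, the nondecreasing quantity $-\sum_j\log\det(I-Q_j)$ stays in $[0,34m^2]$. In some round it increases by at most
$$\delta=34m^{-48}.$$
Fix that round, and mark quantities at its end by $+$. The matrix $\Xi_j=P_j^\perp U_j(I-Q_j)^{-1/2}$ has orthonormal columns, and
$$\det(I-Q_j^+)/\det(I-Q_j)=\det(I-\Xi_j^\top P_j^+\Xi_j).$$
Consequently
$$\|P_j^+\Xi_j\|_F^2\le\delta . \tag{4.7}$$

Rotate the $U_j$ so that $Q_1=\operatorname{diag}(q_a)$ and $Q_2=\operatorname{diag}(q_b')$; the matrix $S$ need not be diagonal. Put $c_a=1-q_a$ and $c_b'=1-q_b'$. Note that
$$\Xi_j^\top P_{U_j}^\perp\Xi_j=Q_j . \tag{4.8}$$
Let $\Omega=\Xi_1^\top\Delta\Xi_2$, so that $\Omega_{ab}=\sqrt{c_ac_b'}\,S_{ab}$. Then $\|\Delta\|_F^2=W_1+W_2+\kappa$, where
$$W_1=\|P_1^\perp AP_2\|_F^2=\sum_{a,b}c_aq_b'S_{ab}^2,\qquad W_2=\|P_1AP_2^\perp\|_F^2,\qquad\kappa=\|\Omega\|_F^2 .$$
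Set $\mathcal E=\|\Delta\|_F^2+d/n$. We shall verify the hypotheses of Lemma 4.1(iii) with $e=o(\mathcal E)$.

**Step 2: consequences of refinement.** Let $f$ have rows $\phi_ig_{1i}^\top$, and put $K=E[g_1g_1^\top/\hat V]$. The columns of $B_1^\top f$ lie in $E_1^+$. By (4.4) and Lemma 4.3,
$$\frac1nB_1^\top f=\hat\tau E[R\beta g_1^\top/\hat V]+\frac{\sqrt{\bar p_1}}nO_1^+(H_1^+)^\top f+O(\mathrm{poly}/\sqrt n).$$
Also $P_1^\perp E[R\beta g_1^\top/\hat V]=\Delta F_2K$. Multiply on the right by $(\hat\tau K)^{-1}$. Up to a negligible multiple of $s$, we obtain
$$(I-P_1^+)(\Delta F_2+N)=0,\qquad N=\frac{\sqrt{\bar p_1}}{n\hat\tau}O_1^+(H_1^+)^\top fK^{-1}. \tag{4.9}$$
Here $U_1^\top N=0$. Since $V\le\hat V$, Lemma 4.3 gives $N^\top N\preceq(\bar p_1/n)K^{-1}$ up to a negligible multiple of $s^2I$. In particular, $\|N\|\le Cs$.

Pad each $g_j$ to dimension $r$ with independent standard Gaussian coordinates, leaving $\hat V$ unchanged. Define
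$$L_j=\frac{\bar p_j}n\big(E[g_jg_j^\top/\hat V]\big)^{-1},\qquad\ell_j=\frac{\bar p_j}{nE[1/\hat V]} .$$
The function $\hat V$ is a positive constant plus a positive semidefinite quadratic form. So $E[g_jg_j^\top e^{-t\hat V}]\preceq E[e^{-t\hat V}]I$ for $t>0$. Integrating in $t$ gives the first inequality in
$$\ell_jI\preceq L_j\preceq C\tau^2(p/n)I .$$

Let $u_b$ be the $b$th column of $U_2$. For $q_b'\ge m^{-16}$, put $v_b=P_2u_b/\sqrt{q_b'}$. These are orthonormal eigenvectors, with eigenvalues $q'_b$, of the form $|U_2^\top x|^2$ on $E_2$. They therefore lie within negligible distance of $\operatorname{col}F_2$.

By (4.7) and (4.9), $\|\Xi_1^\top(\Delta F_2+N)\|\le C\sqrt\delta\,s$. By (4.8), $-\Xi_1^\top N=Q_1^{1/2}N'$ for some $N'$ with $N'^\top N'\preceq N^\top N$. Let $Y_{ab}=(N'F_2^\top v_b)_a$. Then $|Y_{ab}|\le Cs$ and
$$\sqrt{c_aq_b'}\,S_{ab}=\sqrt{q_a}\,Y_{ab}+O(\sqrt\delta\,s)\qquad(q_b'\ge m^{-16}). \tag{4.10}$$
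Since $L_1\succeq\ell_1I$, every set $\mathcal I$ of such indices $b$ satisfies
$$\sum_a\sum_{b\in\mathcal I}Y_{ab}^2\le\operatorname{tr}L_1-(r-|\mathcal I|)\ell_1+o(\mathcal E). \tag{4.11}$$
By symmetry, there are $Y_{ab}'$ satisfying the analogue of (4.11) and
$$\sqrt{q_ac_b'}\,S_{ab}=\sqrt{q_b'}\,Y_{ab}'+O(\sqrt\delta\,s)\qquad(q_a\ge m^{-16}). \tag{4.12}$$

**Step 3: consequences of exploration.** Refinement gives no control over directions that both subspaces have missed. We show that if $w_j\in\operatorname{col}\Xi_j$ are unit vectors with $|P_{U_j}^\perp w_j|^2\le m^{-15}$, then
$$|w_1^\top\Delta w_2|\le(\ell_1\ell_2)^{1/4}+Cs/m . \tag{4.13}$$

Let $T=n^{-1}B_1^\top\operatorname{diag}(\phi)B_2$. For arbitrary unit $w_j\in\bar E_j^+$, (4.4) and Lemma 4.3 give
$$w_1^\top Tw_2=\hat\tau E\Big[\frac{R(\beta^\top w_1)(\gamma^\top w_2)}{\hat V}\Big]+O\Big(m^4\sqrt{\frac pn}\sum_j|P_{U_j}^\perp w_j|+\frac{\mathrm{poly}}{\sqrt n}\Big).$$
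The term $z_0$ in $R$ contributes nothing, so $T$ has norm at most $Cm^4s/\tau$ on these subspaces. For the vectors in (4.13), the right side equals
$$\hat\tau E[1/\hat V]\,w_1^\top\Delta w_2+O(s/(\tau m^2)).$$
In view of (4.6), it suffices to prove that
$$t:=\|\Xi_1^\top T\Xi_2\|\le(1+1/m)(\bar p_1\bar p_2)^{1/4}|\phi|/n+s/(\tau m^2). \tag{4.14}$$

Suppose (4.14) fails. We show that the overlaps $\alpha^l=\Xi_j^\top X^l$ then grow beyond norm $1$. Consider the $l$th extension, on side $j$, and let $j'$ be the other side. Mark the state of side $j$ before this extension by $-$. Write $H$ for $H_j$ after it, and put $\Xi_j^-=P_{E^-}^\perp\Xi_j$. Define $\Xi_{j'}^-$ likewise from the current state of side $j'$. By (4.7), these matrices are within $\sqrt\delta$ of $\Xi_j$ and $\Xi_{j'}$.

For $h\in\operatorname{col}H$, let $v=P_{E^-}^\perp B_j^\top h$. Its projection onto $\bar E^-$ lies in $\operatorname{col}\Xi_j^-$, and has norm at most $2\sqrt\delta|v|$ by (4.7). The remainder is $P_{\bar E^-}^\perp B_j^\top P_{H^-}^\perp h$. So (G1) and (G2) give, uniformly in $h$,
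$$|P_{E^-}^\perp B_j^\top h|=(1+O(\delta))\sqrt{\bar p_j}\,|P_{H^-}^\perp h| . \tag{4.15}$$
Together with (4.7), this implies $\|P_HB_j\Xi_j^-\|\le C\sqrt{p\delta}$.

Condition on the past and on $B_j^\top H$, which determine $X^l$. Split $X^l$ along $\bar E^-$ and its complement. By (G2),
$$P_H^\perp B_jX^l=P_H^\perp B_j\Xi_j^-\big((\Xi_j^-)^\top\Xi_j^-\big)^{-1}\alpha^l+P_H^\perp Z\,\big((X^l)^\top P_{\bar E^-}^\perp X^l\big)^{1/2}, \tag{4.16}$$
where $Z$ is a fresh standard Gaussian matrix. The last factor is $I+O(\delta)$, and the first term has norm $O(\sqrt{n\delta})$.

Apply (G1) to $P_{H_{j'}}^\perp\operatorname{diag}(\phi)P_H^\perp$, whose Frobenius norm is $|\phi|+O(\mathrm{poly})$. Then apply (4.15) to the next extension. All singular values of $P_{E_{j'}}^\perp B_{j'}^\top f^{l+1}$ are thus
$$(1+O(m^4\sqrt\delta))\sqrt{\bar p_{j'}}\,|\phi| .$$
Multiply (4.16) by $(B_{j'}\Xi_{j'}^-)^\top\operatorname{diag}(\phi)$ and normalize. Since $t\ge s/(\tau m^2)$, we get
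$$\alpha^{l+1}=\lambda_{j'}\bar T\alpha^l+G^l+O(m^6\sqrt\delta)\big(\lambda_{j'}\|\alpha^l\|+\|G^l\|\big). \tag{4.17}$$
Here $\bar T$ is $\Xi_1^\top T\Xi_2/t$ or its transpose, and
$$\lambda_{j'}=\frac{nt}{\sqrt{\bar p_{j'}}|\phi|},\qquad G^l=\frac{(B_{j'}\Xi_{j'}^-)^\top\operatorname{diag}(\phi)P_H^\perp}{\sqrt{\bar p_{j'}}|\phi|}\,Z .$$
The matrix multiplying $Z$ is determined by the conditioning, and its norm is at most $Cm^{9/2}/\sqrt p$.

Let $(a_1,a_2)$ be a top singular pair of $\Xi_1^\top T\Xi_2$. Since $f^0$ is Gaussian, (G1) and (4.15) show that the $r$ singular values of $\alpha^0$ are of order $m^9/\sqrt{\bar p_1}$. Choose a unit vector $u$, depending only on $a_1$ and $\alpha^0$, with $a_1^\top\alpha^0u\ge cm^9/\sqrt p$.

Let $\pi_l$ be the product of the first $l$ factors $\lambda_{j'}$. Failure of (4.14) gives
$$\lambda_1\lambda_2\ge(1+1/m)^2,\qquad \pi_l\ge(2m)^{-1/4}.$$
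Gaussian tail bounds therefore give, typically,
$$\|G^l\|/\pi_{l+1}\le m^{14}/\sqrt p,\qquad|a_{j'}^\top G^lu|/\pi_{l+1}\le m^6/\sqrt p .$$
Divide (4.17) by $\pi_{l+1}$. Since $\|\bar T\|=1$, iteration gives $\|\alpha^l\|/\pi_l\le Cm^{16}/\sqrt p$ for $l\le2m^2$. Since $a_{j'}^\top\bar T=a_j^\top$, it then gives, at $l=2m^2$,
$$\frac{a_1^\top\alpha^lu}{\pi_l}\ge\frac{cm^9-2m^8-Cm^{24}\sqrt\delta}{\sqrt p}\ge\frac1{\sqrt p}.$$
But $\pi_l\ge4^m>\sqrt p$, whereas $\|\alpha^l\|\le1$. This contradiction proves (4.14), and hence (4.13).

**Step 4: combining the two bounds.** Choose $\theta\in[m^{-16},m^{-15}]$. Call $a$ *high* if $q_a\ge\theta$ and *low* otherwise, and likewise for $b$. Let $r_1$ and $r_2$ be the numbers of low indices $a$ and $b$. We bound the blocks of $\Omega$ in turn.

If both indices are high, multiplying (4.10) by (4.12) gives
$$\Omega_{ab}^2=\sqrt{c_ac_b'}\,Y_{ab}Y_{ab}'+O(m^{16}\sqrt\delta\,s^2).$$
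These errors sum to $o(\mathcal E)$.

If $a$ is low and $b$ is high, (4.10) gives
$$\Omega_{ab}^2\le2(q_a/q_b')Y_{ab}^2+O(m^{16}\delta s^2).$$
Take $\log\theta$ uniformly distributed on its range. The event $q_a<\theta\le q_b'$ then has probability at most $\log(q_b'/q_a)/\log m$. Since $x\log(1/x)\le1$ and $\operatorname{tr}L_j\le C\mathcal E$, this block contributes $O(\mathcal E/\log m)$ on average. The same holds for the other mixed block. Fix $\theta$ so that both contributions are $o(\mathcal E)$.

The low block has rank at most $\sqrt{r_1r_2}$. By (4.8) and (4.13), it contributes at most $\sqrt{r_1r_2\ell_1\ell_2}+o(\mathcal E)$.

Define
$$D_1=\sum_a\sum_{b\text{ high}}c_aY_{ab}^2+r_2\ell_1,\qquad D_2=\sum_{a\text{ high}}\sum_bc_b'Y_{ab}'^2+r_1\ell_2 .$$
By Cauchy–Schwarz,
$$\kappa\le\sqrt{D_1D_2}+o(\mathcal E).$$
The low indices $b$ contribute at most $2\theta\kappa$ to $W_1$. By (4.10), the high ones contribute $\sum q_aY_{ab}^2+o(\mathcal E)$. So (4.11) and its analogue give
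$$W_j+D_j\le\operatorname{tr}L_j+o(\mathcal E).$$

It remains to bound $\operatorname{tr}L_j$. Realize $\xi_j$ as $|g_j|^2/r$, using the padded vectors. Then $E[\omega g_jg_j^\top]=\mu_jI$, and the matrix Cauchy–Schwarz inequality gives
$$\big(E[g_jg_j^\top/\hat V]\big)^{-1}\preceq\mu_j^{-2}E[\omega^2\hat Vg_jg_j^\top].$$
On $E_2\ominus\operatorname{col}F_2$ we have $|U_2^\top x|^2\le2m^{-17}|x|^2$. Hence
$$0\le W_1-\|\Delta F_2\|_F^2\le2m^{-17}\|\Delta\|_F^2,$$
and similarly for $W_2$. By (4.5) and Lemma 4.3(ii),
$$E[\hat V\mid\xi_1,\xi_2]\le1+\kappa+W_1\xi_1+W_2\xi_2+C\tau^2(1+\xi_1+\xi_2)/m .$$
Use $r\bar p_j/n=x_j\mu_j+O(d/(nm))$ and $\tau^2d/n\le\mathcal E$. This yields
$$\operatorname{tr}L_j\le\frac{x_j}{\mu_j}\{\nu_j(1+\kappa)+\nu_{1j}W_1+\nu_{2j}W_2\}+o(\mathcal E).$$

Lemma 4.1(iii) now gives $\|\Delta\|_F^2\le\rho+o(\|\Delta\|_F^2+d/n)$. Since $d/n\le\rho$, we conclude that $\|\Delta\|_F^2\le(1+o(1))\rho$. Later rounds can only decrease $\|\Delta\|_F$, and Lemma 4.3(i) transfers the bound to $\hat A$.

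On the events used, all operations are almost surely defined. Indeed, (4.6) and Lemma 4.3(ii) show that $\phi$ has at least $cn/m^8$ nonzero entries, so (G2) gives full column rank in each exploration step. The total failure probability is at most $e^{-cm^2}+2e^{-5m}\le e^{-4m}$. ∎

### 4.3. Proof of Theorem 2.2

As in [5, 6], we reduce to a linear model, here using both sides of the tangent space. Its risk is computed by the leave-one-out method of [21].

Fix a small $\varepsilon>0$. Let $\Theta_j\in\mathbb R^{(p_j-r)\times r}$ have independent $N(0,1/(\varepsilon n))$ entries, and collect them in a vector $\theta$. With $\lambda=e^{3m/4}$, put
$$A=\begin{pmatrix}\lambda I_r&\Theta_2^\top\\ \Theta_1&\Theta_1\Theta_2^\top/\lambda\end{pmatrix}.$$
This matrix has rank $r$. With probability tending to one, $|\theta|^2\le2/\varepsilon$ and $A\in\mathcal A$. On that event, deleting the lower right block changes the law of the data by a divergence of order $n/(\varepsilon\lambda)^2\to0$.

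Split $\beta=(\beta',\beta'')$ and $\gamma=(\gamma',\gamma'')$ after $r$ coordinates. It therefore suffices to consider estimation of $\theta$ from
$$w_i^\top\theta+z_i,\qquad w_i=(\gamma_i'\otimes\beta_i'',\ \beta_i'\otimes\gamma_i'').$$
The posterior is Gaussian with covariance $K=(\varepsilon nI+\sum_iw_iw_i^\top)^{-1}$. Let $\Pi_j$ project onto the $j$th block, and put $k_j=E\operatorname{tr}\Pi_jK$. Let $K_-$ be $K$ with $w=w_1$ omitted. The Sherman–Morrison formula gives
$$\frac{r(p_j-r)}n=\varepsilon k_j+E\frac{w^\top\Pi_jK_-w}{1+w^\top K_-w}. \tag{4.18}$$

Take $\xi_1=|\gamma_1'|^2/r$ and $\xi_2=|\beta_1'|^2/r$. For fixed $\varepsilon$, we claim that
$$w^\top\Pi_jK_-w=k_j\xi_j+o(d/n)\quad\text{in }L^2 .$$
Given $\beta_1',\gamma_1'$ and $K_-$, the vector $w$ is Gaussian with a block diagonal covariance $\Sigma$. The quadratic form has conditional mean $\operatorname{tr}(\Pi_jK_-\Sigma)$. Its expected conditional variance is $O(pr^2/n^2)$, because $\|K_-\|\le1/(\varepsilon n)$.

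Deleting $w_i$ changes the inverse by at most $|w_i|^2/(\varepsilon n)^2$ in nuclear norm, and $E|w_i|^4\le Cd^2$. By the Efron–Stein inequality, the variance of $\operatorname{tr}(\Pi_jK_-\Sigma)$ given $\Sigma$ is $O(\|\Sigma\|^2d^2/n^3)$. Here $E\|\Sigma\|^2\le Cr^2=o(n)$. By rotational invariance, the diagonal blocks of $EK_-$ are scalar matrices, and their traces are $k_j+O(d/n^2)$. This proves the claim. The same argument gives $\operatorname{tr}K=k_1+k_2+o_P(d/n)$.

Insert the claim into (4.18). For a suitable positive $e=o(d/n)$, the numbers $k_j'=k_j+e$ satisfy
$$x_j\mu_j\le k_j'\Big(2\varepsilon+E\frac{\xi_j}{1+k_1'\xi_1+k_2'\xi_2}\Big).$$
Suppose $\Lambda=\min_jk_j'/x_j<1$. At a minimizing index,
$$2\varepsilon\ge E\,\xi_j\Big(\frac1{1+\zeta}-\frac\Lambda{1+\Lambda\zeta}\Big)\ge(1-\Lambda)\nu_j .$$
So $\Lambda\ge1-C\varepsilon$ in all cases, and $\operatorname{tr}K\ge(1-C\varepsilon)\rho$ with probability tending to one.

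By Anderson's and Chebyshev's inequalities, every ball of squared radius $(1-\varepsilon)\operatorname{tr}K$ has posterior probability at most
$$\frac{2\operatorname{tr}(K^2)}{\varepsilon^2(\operatorname{tr}K)^2}\le\frac2{\varepsilon^3n\operatorname{tr}K}=o_P(1).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.4. Proof of Proposition 2.1

Put $z_i'=z_i1\{z_i^2\le n/p\}$, $z''=z-z'$ and $\lambda=\sqrt{p/(2n)}$. For unit vectors $u,v$,
$$Ee^{\lambda u^\top\mathcal X^*(z')v}=\big(E(1-\lambda^2z_1'^2)^{-1/2}\big)^n\le(1+\lambda^2)^n\le e^{p/2}.$$
A union bound over $1/4$-nets, with at most $9^p$ pairs, gives $\|\mathcal X^*(z')\|\le12\sqrt{np}$ except with probability $e^{-p}$. Also
$$Ee^{z_1''^2/4}\le1+\sqrt2\,e^{-n/(4p)}\le1+3p/n,$$
so $|z''|^2\le16p$ except with probability $e^{-p}$. On these events $A$ is feasible, and hence $\|\check A\|_*\le\|A\|_*$.

We use the following consequence of Theorem 2.2 and Lemmas 7.7 and 7.8 of [5]. If $n\ge Cd$, then with probability at least $1-e^{-cn}$, all $A,R$ with $\operatorname{rank}A\le r$ and $\|A+R\|_*\le\|A\|_*$ satisfy
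$$\|R\|_*\le2\sqrt r\,\|R\|_F,\qquad\|R\|_F\le C\|\mathcal X(R)\|_1/n\le C|\mathcal X(R)|/\sqrt n .$$
Take $R=\check A-A$. Then $\mathcal X(R)\in2\mathcal Z$, so
$$|\mathcal X(R)|^2\le24\sqrt{np}\,\|R\|_*+8\sqrt p\,|\mathcal X(R)|\le C\sqrt d\,|\mathcal X(R)| .$$
Therefore $\|R\|_F^2\le Wd/n$. ∎
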